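# Tight Probe Exponents for Energy-Constrained Projection via Parabolic Knapsack Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-constrained compression projects a neural network onto an energy budget at every training step. Yang, Zhu and Liu approximate this projection by processing each layer separately and merging the results. We determine how the number of bits that a merge must read depends on the accuracy. Let $\epsilon$ be the relative slack in the budget, $\gamma$ the relative slack in the squared distance, and $\Lambda=\min(1/\epsilon,1/\sqrt\gamma)$. For every $\delta>0$ and all large $\Lambda$, we construct networks with at most $\exp((\log\Lambda)^\delta)$ layers on which every randomized merge must read $\Lambda^{1-\delta}$ bits. The bound needs no complexity assumption and allows arbitrary preprocessing of individual layers. Standard techniques match its exponent, up to logarithmic factors and factors polynomial in the number of layers. The proof rests on a nearly extremal example: a knapsack instance with total integer cost at most $N$ and at most $\exp((\log N)^\delta)$ items, whose Pareto frontier stays under a convex parabola and touches it $N^{1-\delta}$ times.

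## 1 Introduction

Networks deployed on battery-powered devices have to respect an energy budget. Yang, Zhu and Liu (2019) enforce the budget by projecting the weights after every gradient step. They show that the projection is a $0/1$ knapsack problem in which each layer contributes at most two distinct costs.

They give two algorithms for it. One is greedy and has an additive error (their Theorem 2). The other matches the best solution for a budget smaller by a factor $1+O(\epsilon)$ (their Theorem 3). For $n$ weights in $m$ layers, it sorts the layers in time $\tilde O(n)$ and merges them in time $\tilde O(m^3/\epsilon^2)$.

There is reason to hope for a far cheaper merge. The value kept in a sorted layer is a *concave* function of the number of weights kept, and when all costs are equal, binary search finds the exact optimum. This leads to our question: *can a merge read only $\mathrm{poly}(m,\log n,\log(1/\epsilon))$ entries, or at least only $\mathrm{poly}(m,\log n)/\epsilon^{0.99}$?*

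It cannot. We show that a few layers with fixed, publicly known weights can cancel the concavity of the other layers exactly, at almost $1/\epsilon$ different divisions of the budget. All these divisions then tie, and a small perturbation can make any one of them the winner.

Our contributions are as follows.

- We construct a knapsack instance of total cost at most $N$, with at most $\exp((\log N)^\delta)$ items, that touches a dominating parabola at $N^{1-\delta}$ integer costs. No instance can do so at more than $N+1$.
- We prove an unconditional lower bound of $\min(1/\epsilon,1/\sqrt\gamma)^{1-\delta}$ on the bits read after layer-wise preprocessing. It holds with subpolynomially many layers, in the systolic-array energy model, for every fixed choice of positive hardware parameters.
- We show that the exponents, $1$ for budget slack and $1/2$ for distance slack, are both tight among bounds polynomial in the number of layers.

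The results are asymptotic and concern the merging stage. Our hard networks have $O(\Lambda)$ weights, so we do not claim a superlinear bound on the total time including sorting.

## 2 Related Work

**Knapsack Approximation** The merge of Yang et al. uses step functions and convolutions, as does Chan (2018). Axiotis and Tzamos (2019) solve instances with $m$ distinct integer costs and capacity $N$ in time $O(mN)$. Chen et al. (2024) and Mao (2024) approximate the optimal value in time $\tilde O(n+\epsilon^{-2})$. That exponent was optimal under the $(\min,+)$-convolution hypothesis, which Alman and Vassilevska Williams (2026) refuted. Chen et al. (2026) transfer such improvements to knapsack approximation. Under SETH, Abboud et al. (2019) exclude time $N^{1-\delta}2^{o(n)}$ for Subset Sum. Their bound is conditional and concerns computation on short inputs, so it does not bound how much must be read.

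**Query and Communication Bounds** For concave objectives and equal costs, logarithmically many queries per variable suffice (Frederickson and Johnson, 1982). Without concavity, dividing $N$ units between two parties takes $\Omega(N)$ bits (Nisan and Segal, 2006). The lower bounds for convex integer optimization in Basu (2021) and Basu et al. (2023) hide a general convex set or function. In our problem the feasible set is public and the objective is separable. Qiu et al. (2025) find a related effect in combinatorial auctions, where succinctly described bidders make communication among the others harder.

**Quadratization** The closest work is Heeger et al. (2023), who rule out polynomial kernels for knapsack with few distinct costs unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. The idea of cancelling concavity with a few items that encode a square is theirs. Their gadget handles $t$ indices using $O(\log^2t)$ items of cost up to $2^{\Theta(\log^2t)}$, so total cost $N$ yields $t=\exp(O(\sqrt{\log N}))$. We reach $t=N^{1-\delta}$ with more, but still subpolynomially many, items.

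We also use classical tools: multiplication by evaluation and interpolation (Toom, 1963), Kronecker substitution, Reed–Solomon-style syndromes, and a rule of Gaussian quadrature type. Testing consistency by linear equations and a sum of squares goes back to Behrend (1946), whose construction Abboud et al. also use.

## 3 Modeling the Cost of a Projection

### 3.1 The Energy Constraint

Fix the input masks and let $s_u=\|W^{(u)}\|_0$. Yang et al. write the energy of the weights $W$ as

$$E(W)=\sum_{u=1}^m\Big(\alpha_1^{(u)}\min(k,s_u)+\alpha_2^{(u)}\max(0,s_u-k)+\alpha_3^{(u)}s_u+\alpha_4^{(u)}\Big).$$

Here $k$ is the size of the weight cache, the coefficients are nonnegative, and $\alpha_1^{(u)}\le\alpha_2^{(u)}$.

Our lower bound uses one kind of layer. A *layer of size $t$* is a $1\times1$ convolution with stride one, one unmasked input channel and $n_u$ output channels. Its feature map has shape $s_ht\times1$, where $s_h$ is the height of the systolic array. The access counts in the appendix of Yang et al. give

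$$\alpha_1=e_{\rm DRAM},\quad \alpha_2=te_{\rm DRAM},\quad \alpha_3=t\big(e_{\rm cache}+s_h(e_{\rm MAC}+3e_{\rm RF})\big),\quad \alpha_4=O(tn_u).\tag{1}$$

Put $\theta=e_{\rm DRAM}+e_{\rm cache}+s_h(e_{\rm MAC}+3e_{\rm RF})$. Every weight after the first $k$ costs $\theta t$, and for $t=1$ every weight costs $\theta$. The layers can be joined by parameter-free pooling and resizing, which the model does not charge.

### 3.2 Approximate Projection and Probe Algorithms

For a dense model $Z$, let $\mathrm{OPT}(B)=\min\{\|W-Z\|^2:E(W)\le B\}$.

**Definition 1.** For $\epsilon,\gamma\in[0,1]$, an *$(\epsilon,\gamma)$-projection* is a model $W$ with

$$E(W)\le E_{\rm budget},\qquad \|W-Z\|^2\le(1+\gamma)\,\mathrm{OPT}\big(E_{\rm budget}/(1+\epsilon)\big).$$

We assume that the reduced budget is feasible. Theorem 3 of Yang et al. computes an $(O(\epsilon),0)$-projection. It is always best to keep the $s_u$ entries of largest magnitude in layer $u$, so we only ask for the counts $s_1,\dots,s_m$.

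**Definition 2.** A *probe algorithm* knows the architecture, the budget and the accuracy. It first converts each layer $Z^{(u)}$ into a table of bits, by an arbitrary function that does not see the other layers' weights. It then reads table bits adaptively, using randomness and unlimited computation, and must output valid counts with probability at least $2/3$. Its cost is the worst-case number of bits read.

The tables may hold sorted values, prefix sums, rounded step functions or any other summary. Both algorithms of Yang et al. are probe algorithms.

## 4 Parabolic Knapsack Instances

**Theorem 1.** *For every $\delta\in(0,1)$ and every sufficiently large integer $N$, there are at most $\exp((\log N)^\delta)$ items with positive integer costs $w_i$ and values $v_i$, and an integer $B$, with the following properties. Write $\Phi(x)=x^2+2Nx+B^2$.*

1. *$\sum_iw_i\le N$, and $Nw_i\le v_i\le5Nw_i$ for every $i$.*
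2. *$\langle v,b\rangle\le\Phi(\langle w,b\rangle)$ for every binary vector $b$.*
3. *Equality is attained at $N^{1-\delta}$ or more distinct costs $\langle w,b\rangle$.*

We call the costs in part 3 *tight*. Since $\Phi$ increases on $[0,\infty)$, the subsets attaining equality are Pareto optimal. The proof is in the Appendix, and we outline it here.

**The Obstacle** Values add, so the cross terms of $x^2$ must be spread over items that each hold a small piece of $x$. The total cost has to check that these pieces are consistent. A direct check needs at least as many digits as $x$ has. Storing it beside $x$ leaves room for only about $\sqrt N$ tight costs.

**Using Each Digit Twice** We split $x$ into $d$ levels and place the check of each level six levels above it, overlapping the more significant digits of $x$. Levels that are consistent contribute their part of the square exactly, even when later levels are inconsistent. A failed check at the first inconsistent level then moves the cost away from the point of tangency, and the curvature of the parabola penalizes this.

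**Exact Products** For this to work, a consistent level must be multiplied exactly by the unchecked data of later levels. We encode the levels by polynomials of rapidly increasing degree. A small fraction of linear conditions, called guards, then makes all these products exact, and the guards fit into one extra level.

## 5 Limits of Approximate Projection

**Theorem 2.** *Fix positive hardware parameters and $\delta\in(0,1)$. Let $\epsilon,\gamma\in[0,1]$ be not both zero, with $\Lambda=\min(1/\epsilon,1/\sqrt\gamma)$ sufficiently large. There are a budget and an architecture with at most $\exp((\log\Lambda)^\delta)$ layers of the form (1) and $O(\Lambda)$ weights, for which every probe algorithm computing an $(\epsilon,\gamma)$-projection reads at least $\Lambda^{1-\delta}$ bits. This holds even if the entries of $Z$ are $O(\log\Lambda)$-bit integers and all but two layers are known in advance.*

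The matching upper bounds are routine applications of concave convolution (Chan, 2018; Axiotis and Tzamos, 2019) and chord approximation (Rote, 1992). We include them to establish tightness.

**Theorem 3.** *Let $Z$ have $n$ integer entries in $m$ layers, and put $L=\log(2+n+\|Z\|^2)$. For $\epsilon,\gamma\in(0,1]$, deterministic probe algorithms compute*

1. *an $(\epsilon,0)$-projection from $O(m^2L/\epsilon)$ bits, using $O(m^2/\epsilon)$ arithmetic operations after sorting and forming prefix sums;*
2. *a $(0,\gamma)$-projection from $O(mL^2/\sqrt\gamma)$ bits.*

Thus a probe bound $\mathrm{poly}(m,L)\,\epsilon^{-c}$ is achievable for the guarantee in Theorem 3 of Yang et al. exactly when $c\ge1$. For distance slack the threshold is $c=1/2$. Allowing quasipolynomial dependence on $m$ changes neither threshold.

The same instances limit improvements of the greedy algorithm. Let $\mathcal G$ be the additive error term in Theorem 2 of Yang et al. It is at most the largest cost of a weight times the profit density of the first weight that greedy rejects. Greedy itself needs only $\mathrm{poly}(m,\log n)$ sorted entries, by binary search.

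**Corollary 4.** *Fix positive hardware parameters and $\delta\in(0,1)$. For large $t$, a probe algorithm that returns a feasible $W$ with $\|W-Z\|^2\le\mathrm{OPT}(E_{\rm budget})+\mathcal G/t$ must read $t^{1/2-\delta}$ bits on some network with at most $\exp((\log t)^\delta)$ layers.*

They also show that dynamic programming has the optimal capacity exponent for evaluations in concave resource allocation.

**Corollary 5.** *Fix $\delta\in(0,1)$ and let $N$ be large. Consider maximizing $\sum_ug_u(s_u)$ over bounded nonnegative integers subject to $\sum_uw_us_u\le2N$, with positive integer costs and increasing concave $g_u$. Every bounded-error randomized algorithm needs $N^{1-\delta}$ evaluations of the $g_u$ in the worst case, already with $m\le\exp((\log N)^\delta)$ variables.*

By comparison, $m(2N+1)$ evaluations always suffice. All proofs are in the Appendix.

## 6 Conclusion

Having few distinct energy costs does not make a high-accuracy merge cheap. With subpolynomially many layers and arbitrary layer-wise preprocessing, the number of bits needed has exponent $1$ in $1/\epsilon$ and exponent $1/2$ in $1/\gamma$. We leave open whether polylogarithmically many items suffice in Theorem 1, and what the best dependence on $m$ is in Theorem 3.

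# Appendices

## Proof to Theorem 1

### Notation

Fix an integer $d\ge19/\delta$. Constants in this proof may depend on $d$. For an integer $e$, which will be large, put

$$\lambda=d^22^{d+1},\qquad r_j=e\lambda^j\quad(0\le j\le d),\qquad\kappa=r_d.$$

Write $[r]=\{0,\dots,r-1\}^d$. Let $\mathcal P_r$ be the span of the monomials $X^t=X_1^{t_1}\cdots X_d^{t_d}$ with $t\in[r]$. The points of $\mathcal A=[2\kappa]$ are called *nodes*. For $r\le\kappa$ let $I_r=\{1,3,\dots,2r-1\}^d$. Every function on $I_r$ has a unique interpolant in $\mathcal P_r$, and every function on $\mathcal A$ has a unique interpolant in $\mathcal P_{2\kappa}$.

**Lemma 6.** *For $1\le r\le\kappa$ there are integers $(c_a)_{a\in\mathcal A}$ of magnitude $2^{O(\kappa)}$, positive outside $I_r$, such that $\sum_ac_aP(a)=0$ for all $P\in\mathcal P_{2r-1}$.*

*Proof.* Start in one dimension. Let $L_0,\dots,L_{2r-1}$ be the Lagrange basis on $\{0,\dots,2r-1\}$. For an integer $2r\le b<2\kappa$,

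$$L_a(b)=\pm\binom ba\binom{b-a-1}{2r-1-a}$$

is an integer of magnitude at most $16^\kappa$. Put $c'_b=1$ for these $b$, and

$$c'_a=2\kappa16^\kappa(-1)^a\binom{2r-1}{a}-\sum_{b=2r}^{2\kappa-1}L_a(b)\qquad(0\le a<2r).$$

These weights annihilate every polynomial of degree at most $2r-2$. Indeed, the binomial terms form a finite difference of order $2r-1$, and the other terms cancel by interpolation. Moreover, $c'_a$ is negative for odd $a<2r$ and positive elsewhere.

Let $u=|c'|$ and $u'=|c'|-c'$. The two have equal moments through degree $2r-2$. The vector $u$ is positive, and $u'$ is supported on the odd $a<2r$. Hence $c_a=\prod_iu_{a_i}-\prod_iu'_{a_i}$ has the required properties. ∎

### Blocks

Fix a level $j\in\{1,\dots,d\}$. Write $r=r_j$ and $r'=r_{j-1}$, and take the weights $c_a$ of Lemma 6 for $r$. For $y\in\mathbb R^{\mathcal A}$, let $F_y\in\mathcal P_r$ interpolate $y$ on $I_r$, and define

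$$\mu_t(y)=\sum_ac_ay_aa^t,\qquad H_y=\sum_{t\in[r]}\mu_t(y)X^{(r-1)\mathbf 1-t},\qquad q(y)=\sum_ac_ay_a^2.$$

The *guards* of $y$ are the following linear forms:

- the coefficients of $F_y$ with exponent outside $[r-r']$;
- the moments $\mu_t(y)$ with $t\in[r+r']\setminus\{r',\dots,r-1\}^d$.

Their number is at most

$$2\big((r+r')^d-(r-r')^d\big)\le4dr'(2r)^{d-1}=r^d/d.\tag{2}$$

Call $y$ *guarded* if all its guards vanish. Call it *consistent* if it is the restriction to $\mathcal A$ of a polynomial in $\mathcal P_{r-r'}$.

Let $Q=((2\kappa)!)^d$. On any subset of $\{0,\dots,2\kappa-1\}$, the Lagrange polynomial of a point $a$ has a denominator dividing $a!(2\kappa-1-a)!$, and so dividing $(2\kappa)!$. Therefore the interpolants of $y\in(Q\mathbb Z)^{\mathcal A}$ on $I_r$ and on $\mathcal A$ have integer coefficients.

**Lemma 7.**

1. *If $y$ is consistent, then $y$ is guarded, $y=F_y|_{\mathcal A}$, $H_y=0$ and $q(y)=0$.*
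2. *If $y\in(Q\mathbb Z)^{\mathcal A}$ is guarded and inconsistent, and $H_y=0$, then $q(y)\ge1$.*
3. *If $y$ is guarded and $P\in\mathcal P_{r'}$, then $Py=(P(a)y_a)_a$ satisfies $F_{Py}=PF_y$ and $H_{Py}=PH_y$.*

*Proof.* (1) By uniqueness, the polynomial defining $y$ is $F_y$. The polynomials $F_y^2$ and $F_yX^t$, for $t\in[r+r']$, lie in $\mathcal P_{2r-1}$. Apply Lemma 6.

(2) Since $H_y=0$, all moments with $t\in[r]$ vanish, so $\sum_ac_ay_aF_y(a)=0$. Lemma 6 gives $\sum_ac_aF_y(a)^2=0$. Hence

$$q(y)=\sum_ac_a(y_a-F_y(a))^2=\sum_{a\notin I_r}c_a(y_a-F_y(a))^2.$$

The terms of the last sum are nonnegative integers. If they all vanished, $y$ would be consistent, because the guards give $F_y\in\mathcal P_{r-r'}$.

(3) The product $PF_y$ lies in $\mathcal P_r$ and agrees with $Py$ on $I_r$, which proves the first identity. For the second, by linearity take $P=X^s$ with $s\in[r']$. Then

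$$H_{Py}=\sum_{t\in s+[r]}\mu_t(y)X^{(r-1)\mathbf1-t+s},\qquad PH_y=\sum_{t\in[r]}\mu_t(y)X^{(r-1)\mathbf1-t+s}.$$

Both index sets lie in $[r+r']$ and contain $\{r',\dots,r-1\}^d$. All their other terms vanish by the guards. ∎

### Configurations

The one-dimensional Lagrange polynomials above have coefficients of magnitude at most $(2\kappa)!$. We can therefore fix an integer $C=C(d)$ such that $\Gamma=\kappa^{C\kappa}$ is at least $100$, $Q$ and $|\mathcal A|$, and bounds the $\ell_1$ norm of each of these linear forms:

- a coefficient of the interpolant of $y$ on some $I_{r_j}$ or on $\mathcal A$;
- a moment $\mu_t(y)$ with $t\in[2\kappa]$, at any level;
- the value at a node of a polynomial in $\mathcal P_\kappa$, as a function of its coefficients.

Put

$$Y=\Gamma^{d+2},\qquad D=\Gamma^{d+4},\qquad K=D^{\kappa^d},\qquad\mathbf D=(D,D^\kappa,\dots,D^{\kappa^{d-1}}).$$

As $t$ ranges over $[\kappa]$, the number $\mathbf D^t$ takes each of the values $1,D,\dots,D^{\kappa^d-1}$ once.

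**Observation.** A sum $\sum_{i<\kappa^d}n_iD^i$ with integer digits $|n_i|\le D/100$ has magnitude at most $K/50$ and determines its digits. In particular, it is zero only if every digit is zero.

A *configuration* consists of one block $y^{j,i}\in(Q\mathbb Z\cap[-Y,Y])^{\mathcal A}$ of level $j$ for every $1\le j\le d$ and $i\in[\kappa/r_j]$. The number $\beta=\sum_j\lambda^{(d-j)d}$ of blocks depends only on $d$. A level is *consistent* if all its blocks are.

Using the definitions of level $j$, let $\varphi_j(z)=F_z(\mathbf D)$ and $\psi_j(z)=H_z(\mathbf D)$. Both linear forms have $\ell_1$ norm at most $2\Gamma K/D\le K$. Let $\varphi_*(z)$ be the value at $\mathbf D$ of the interpolant of $z$ on all of $\mathcal A$. Since $\mathbf D^t\le(K/D)^3$ for $t\in[2\kappa]$, this form has $\ell_1$ norm at most $K^3$.

For a configuration, define

$$z^j=\sum_i\mathbf D^{r_ji}y^{j,i},\qquad x_j=\varphi_j(z^j),\qquad\sigma_j=\psi_j(z^j),\qquad q_j=\sum_iq(y^{j,i}).$$

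The map $(i,t)\mapsto r_ji+t$ is a bijection from $[\kappa/r_j]\times[r_j]$ to $[\kappa]$. So the digits of $x_j$ are the coefficients of the polynomials $F_{y^{j,i}}$, and the digits of $\sigma_j$ are those of the $H_{y^{j,i}}$. All are integers of magnitude at most $\Gamma Y\le D/100$.

By (2), the blocks have at most $\kappa^d$ guards in total. List them in a fixed order as the base-$D$ digits of an integer $g$. We have

$$|x_j|,\,|\sigma_j|,\,|g|\le K/50,\qquad\|z^j\|_\infty\le K,\qquad|q_j|\le\Gamma^2Y^2\le K.\tag{3}$$

Let $h_j=K^{d-j}$, and let $\odot$ denote the entrywise product. The *cost* $\omega$ and *profit* $\pi$ of the configuration are given by

$$\omega=K^{d+7}g+\sum_jh_j(x_j+K^6\sigma_j),\qquad\pi=\sum_j\big(\pi_j-K^{10}h_j^2q_j\big),$$

$$\pi_j=h_j^2\varphi_*(z^j\odot z^j)+2h_j\sum_{l>j}h_l\Big(\varphi_l(z^j\odot z^l)+K^6\psi_l(z^j\odot z^l)\Big).$$

From (3) and $\sum_{l>j}h_l\le2h_j/K$ we get $|\pi_j|\le h_j^2(K^5+4K^2+4K^8)$. Consequently

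$$|\pi_j|\le K^9h_j^2,\qquad|\pi|\le K^{2d+10},\qquad|\omega|\le K^{d+8}.\tag{4}$$

**Lemma 8.** *Every configuration satisfies $\pi\le\omega^2$. Equality is attained at $K^{d-5}$ or more distinct values of $\omega$.*

*Proof.* Put $\rho_j=\sum_{l\ge j}h_l(x_l+K^6\sigma_l)$, with $\rho_{d+1}=0$. By (3),

$$|\rho_j|\le\tfrac2{25}K^7h_j.\tag{5}$$

If $g\ne0$, then $|\omega|\ge K^{d+7}/2$, and (4) gives $\pi<\omega^2$. So assume $g=0$. Then $\omega=\rho_1$, every block is guarded, and by linearity every $z^l$ is guarded at level $l$.

Suppose that level $j$ is consistent. By Lemma 7(1), $\sigma_j=q_j=0$, and $z^j$ is the restriction of some $P\in\mathcal P_{r_j}$ with $P(\mathbf D)=x_j$. As $P^2\in\mathcal P_{2\kappa}$, we have $\varphi_*(z^j\odot z^j)=x_j^2$. For $l>j$ we have $P\in\mathcal P_{r_{l-1}}$, so Lemma 7(3) gives

$$\varphi_l(z^j\odot z^l)=x_jx_l,\qquad\psi_l(z^j\odot z^l)=x_j\sigma_l.$$

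These identities hold whether or not level $l$ is consistent. Therefore

$$\pi_j=h_j^2x_j^2+2h_jx_j\rho_{j+1}=\rho_j^2-\rho_{j+1}^2.\tag{6}$$

If all levels are consistent, (6) telescopes to $\pi=\omega^2$.

Otherwise let $j$ be the first inconsistent level. Telescope (6) over the earlier levels, and use

$$\sum_{l\ge j}|\pi_l|\le2K^9h_j^2,\qquad\sum_{l>j}K^{10}h_l^2|q_l|\le2K^9h_j^2.$$

This gives

$$\omega^2-\pi\ge\rho_j^2+K^{10}h_j^2q_j-4K^9h_j^2.\tag{7}$$

There are two cases.

1. If $\sigma_j=0$, then $H_y=0$ for every block $y$ of level $j$. Parts (1) and (2) of Lemma 7 give $q_j\ge1$, so the right side of (7) is positive.
2. If $\sigma_j\ne0$, then (3) and (5) give $|\rho_j|\ge h_j(K^6-K/50-\frac2{25}K^6)\ge K^6h_j/2$. The right side of (7) is at least $h_j^2(K^{12}/4-K^{11}-4K^9)>0$.

It remains to count the costs of consistent configurations. For each block of level $j$, choose a polynomial in $\mathcal P_{r_j-r_{j-1}}$ with coefficients in $\{0,Q,\dots,(\Gamma^d-1)Q\}$. Its values at the nodes are multiples of $Q$ of magnitude at most $Q\Gamma^{d+1}\le Y$, so they form a valid block. The total number of coefficients chosen is

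$$d\kappa^d(1-1/\lambda)^d\ge(d-1)\kappa^d.$$

The cost $\omega=\sum_jh_jx_j$ determines every $x_j$ by (3), and hence determines all the coefficients. The number of costs is thus at least

$$\Gamma^{d(d-1)\kappa^d}=K^{d(d-1)/(d+4)}\ge K^{d-5}.\qquad∎$$

### From Configurations to Items

The *option* of a configuration at node $a$ is the tuple $o_a=(y^{j,i}_a)_{j,i}$. Options at different nodes can be chosen independently. The cost is linear in the blocks, and every product in the profit multiplies two entries at the same node. Hence

$$\omega=\sum_a\omega^{(a)}(o_a),\qquad\pi=\sum_a\pi^{(a)}(o_a),$$

for functions that vanish at the zero option. Each summand is the cost or profit of a configuration supported on one node. It is therefore an integer and obeys (4).

Let $G=|\mathcal A|$, number the nodes $0,\dots,G-1$, and put $U=(G+1)^G$. Give node $a$ the tag $\tau_a=U+(G+1)^a$.

If nonnegative integers $\nu_a$ satisfy $\sum_a\nu_a\tau_a=\sum_a\tau_a$, then all $\nu_a=1$. To see this, note that the right side lies strictly between $GU$ and $(G+1)U$. Fewer than $G$ tags sum to less than $GU$, and more than $G$ tags sum to more than $(G+1)U$. So $\sum_a\nu_a=G$, and uniqueness of base-$(G+1)$ expansions gives the claim.

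Create one item for each node $a$ and option $o$. Define its cost, its preliminary value, and the constant $B$ by

$$w=K^{d+10}\tau_a+\omega^{(a)}(o),\qquad p=\pi^{(a)}(o),\qquad B=K^{d+10}\sum_a\tau_a.$$

The number of items is $\ell\le G(2Y+1)^\beta=\exp(O(\kappa\log\kappa))$. We have $\log K=(d+4)C\kappa^{d+1}\log\kappa$ and $\log U=O(\kappa^d\log\kappa)$. For large $e$ it follows that $\ell\le K$ and $\sum_a\tau_a\le K$. Then every item costs at least $K^{d+10}$, and both $B$ and the total cost are at most $K^{d+13}$.

We claim that every binary vector $b$ satisfies

$$\langle p,b\rangle\le(\langle w,b\rangle-B)^2.\tag{8}$$

If $b$ selects exactly one item per node, this is Lemma 8, which also supplies $K^{d-5}$ costs with equality. Otherwise the tag sum of $b$ differs from $\sum_a\tau_a$. Then $|\langle w,b\rangle-B|\ge K^{d+10}-K^{d+9}$, whereas $\langle p,b\rangle\le K^{2d+11}$. This proves (8).

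Given a large $N$, choose the largest $e$ with $K^{d+13}\le N$. The ratio of consecutive values of $\log K$ tends to $1$, so $N\le K^{d+14}$. Thus

$$K^{d-5}\ge N^{1-19/d}\ge N^{1-\delta},\qquad\log\ell\le\kappa^2\le(\log N)^{2/d}\le(\log N)^\delta.$$

Finally, set $v_i=p_i+2(N+B)w_i$. Since $|p_i|\le Nw_i$ and $0\le B\le N$, we have $Nw_i\le v_i\le5Nw_i$. Adding $2(N+B)\langle w,b\rangle$ to both sides of (8) gives $\langle v,b\rangle\le\Phi(\langle w,b\rangle)$, with the same cases of equality. ∎

## Proof to Theorem 2

We use the disjointness theorem of Kalyanasundaram and Schnitger (1992) and Razborov (1992): if two parties hold subsets of a set $\mathcal T$, deciding whether the subsets intersect with error at most $1/3$ takes $\Omega(|\mathcal T|)$ bits of communication, even with shared randomness.

**The Network** Let $N=\lfloor c_0\Lambda\rfloor$, where $0<c_0\le1/10$ will depend only on the hardware. Apply Theorem 1 with $\delta/2$, and let

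$$\mathcal T=\{N-x:x\text{ is tight},\ x<N\}.$$

Then $|\mathcal T|\ge N^{1-\delta/2}-1$. Given $T_1,T_2\subseteq\mathcal T$, we build the following layers and give each weight an integer *score*.

- Item $i$ becomes a layer of size $2w_i$ with $k+1$ weights. One has score $8v_i$. The other $k$, called *anchors*, have score $200N^2$.
- There are two *long* layers of size $1$, with $N$ weights each. In long layer $j$, weight $s$ has score $f_j(s)-f_j(s-1)$, where
$$f_j(s)=4(4Ns-s^2)+\mathbf1[s\in T_j].$$

The scores in a long layer are positive and decrease by at least $6$ at each step. So $f_j(s)$ is the largest score of any $s$ weights in that layer. There are at most $3N$ non-anchor weights. Each has score at most $40N^2$, and their scores total at most $65N^2$.

A weight of score $p$ receives the entry $\lceil N^3\sqrt p\rceil$ in $Z$. For a non-anchor, the squared entry divided by $N^6$ lies in $[p,p+15/N^2]$. Define the *loss* of a selection as the total score it drops. For large $N$, every selection that keeps the anchors satisfies

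$$\text{loss}\le N^{-6}\|W-Z\|^2\le\text{loss}+\tfrac14.\tag{9}$$

**The Budget** Let $E_0$ be the energy when only the anchors are kept. By (1), $E_0=O(N)$. Set

$$E_{\rm budget}=E_0+\theta\big(2N+\tfrac12\big).$$

Choose $c_0$ small enough that $\epsilon E_{\rm budget}\le\theta/2$. Then $E_{\rm budget}/(1+\epsilon)\ge E_0+2\theta N$.

Consider a selection that keeps the anchors, items of total cost $x$, and $s_1,s_2$ weights of the long layers. Its energy is $E_0+\theta(2x+s_1+s_2)$. Under either the full or the reduced budget, it is feasible exactly when

$$2x+s_1+s_2\le2N.\tag{10}$$

Let $L^*\le65N^2$ be the least loss of such a feasible selection. Since $\gamma\le1/(100N^2)$, inequality (9) shows that an $(\epsilon,\gamma)$-projection satisfies

$$N^{-6}\|W-Z\|^2\le(1+\gamma)\big(L^*+\tfrac14\big)<L^*+1.\tag{11}$$

It therefore keeps every anchor. Losses are integers, so by (9) its loss is exactly $L^*$. In other words, it maximizes the non-anchor score subject to (10).

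**Cancelling Concavity** Put $\bar s=(s_1+s_2)/2$. By (10), $x\le N-\bar s$. We also have $\Phi(N-s)=\Phi(N)-(4Ns-s^2)$ for all real $s$. By Theorem 1, the non-anchor score is at most

$$8\Phi(N-\bar s)+f_1(s_1)+f_2(s_2)=8\Phi(N)-2(s_1-s_2)^2+\mathbf1[s_1\in T_1]+\mathbf1[s_2\in T_2].\tag{12}$$

If $s\in T_1\cap T_2$, then a tight subset of cost $N-s$, together with $s_1=s_2=s$, attains $8\Phi(N)+2$. By (12), whenever the sets intersect, every maximizer has $s_1=s_2\in T_1\cap T_2$.

**The Simulation** Party $j$ holds $T_j$ and builds the table of long layer $j$. Both parties know all other tables. They run the probe algorithm with shared randomness, and the owner announces each private bit that is read. They then exchange two bits to test whether the output satisfies $s_1=s_2$, $s_1\in T_1$ and $s_2\in T_2$.

This decides intersection with error at most $1/3$. The algorithm must therefore read $\Omega(N^{1-\delta/2})$ bits, which exceeds $\Lambda^{1-\delta}$ for large $\Lambda$. The network has $O(N)$ weights and at most $\exp((\log N)^{\delta/2})+2\le\exp((\log\Lambda)^\delta)$ layers. ∎

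## Proof to Theorem 3

**Budget Slack** Split each sorted layer into its first $k$ weights and the rest. This gives at most $2m$ classes, with costs $\alpha_1+\alpha_3$ or $\alpha_2+\alpha_3$ per weight and the squared entries as values. These costs are exact for selections that keep a prefix of each layer. They are upper bounds for all other selections, because $\alpha_1\le\alpha_2$.

Keep all weights of cost zero, and let $C=E_{\rm budget}-\sum_u\alpha_4^{(u)}$. The case $C=0$ is immediate. Otherwise put $\Delta=\epsilon C/(16m)$. An optimal prefix selection for the reduced budget costs at most $C/(1+\epsilon)\le C-8m\Delta$.

In a class of cost $a$ per weight, bundle consecutive groups of $\lceil\Delta/a\rceil$ weights, padding the last group with zeros. A bundle has cost $a'\ge\Delta$. Rounding a count up to whole bundles adds less than $2\Delta$ to the cost, and adds nothing if $a\ge\Delta$. The bundle cost is an integer multiple of the step $\Delta'=a'/\lfloor a'/\Delta\rfloor\in[\Delta,2\Delta)$.

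Process the classes in turn, keeping a list of charged costs and values. Before each class, round the charged costs up to multiples of its step $\Delta'$. For each multiple up to $C$, record the best value available within that cost. This table has $O(m/\epsilon)$ entries.

The value of a class is concave in its number of bundles. Adding the class therefore amounts to one $(\max,+)$-convolution with a concave sequence on each residue class of indices modulo $a'/\Delta'$. Such a convolution takes linear time (Axiotis and Tzamos, Lemma 3.2 of the arXiv version). Each class thus needs $O(m/\epsilon)$ operations and $O(m/\epsilon)$ prefix sums of $O(L)$ bits.

Along the optimal selection for the reduced budget, bundling and rounding add at most $4\Delta$ per class and lose no value. Its charged cost stays at most $C$. The best final entry is therefore feasible and has at least its value. Backtracking gives the counts, and keeping the largest weights with these counts can only reduce the distance.

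**Distance Slack** Let $p_1\ge\dots\ge p_r\ge1$ be the nonzero squared entries of a layer. Put $g(s)=\sum_{i>s}p_i$ and $\eta=\sqrt\gamma$. Label each $0\le s<r$ by

$$\big(\lfloor\log_{1+\eta}g(s)\rfloor,\ \lfloor\log_{1+\eta}p_{s+1}\rfloor\big).$$

Both coordinates are nonincreasing, so the labels form $O(L/\eta)$ runs. Store $r$, the endpoints of the runs, and the values of $g$ at these endpoints. This takes $O(L^2/\eta)$ bits.

Let $\hat g$ interpolate $g$ linearly on each run $[s_0,s_1]$, and let $\hat g=0$ from $r$ onward. By convexity, $\hat g\ge g$. On a run, all decrements of $g$ lie in an interval $[p,(1+\eta)p]$. Hence

$$\hat g(s)-g(s)\le\eta p(s_1-s_0)\le\eta\big(g(s_0)-g(s_1)\big)\le\eta^2g(s_1)\le\gamma g(s).$$

Read all the tables and minimize $\sum_u\hat g_u(s_u)$ under the exact budget by exhaustive search. The result is a $(0,\gamma)$-projection. ∎

## Proofs to Corollaries 4 and 5

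For Corollary 4, use the network from the proof of Theorem 2 with $N=\lfloor\sqrt t/10\rfloor$. Every weight costs at most $2\theta N$. Anchors have profit density at least $100N^7/\theta$, and all other weights have density at most $21N^7/\theta$. Greedy therefore takes all anchors first, and they fit within the budget. It follows that $\mathcal G\le42N^8$ and $\mathcal G/t\le0.42N^6$. By (9), the output satisfies $N^{-6}\|W-Z\|^2<L^*+1$. The argument from (11) onward then gives a lower bound of $\Omega(N^{1-\delta/2})\ge t^{1/2-\delta}$ bits.

For Corollary 5, maximize the non-anchor score subject to (10). There is one binary variable per item, with cost $2w_i$ and value $8v_i$. There are also two unit-cost variables with the increasing concave objectives $f_1,f_2$. Each evaluation returns $O(\log N)$ bits, so the same simulation shows that $\Omega(N^{1-\delta/2}/\log N)\ge N^{1-\delta}$ evaluations are needed. ∎
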